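\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vc}[1]{\mathbf{#1}}

\begin{document}
\title[A scaling proof of uniqueness for semi-discrete transport]
{A scaling proof of uniqueness for semi-discrete transport
with $p$-norm costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Walsh states that, for a $p$-norm cost with $1<p<\infty$ in
dimension at least two, the shift characterization of semi-discrete transport
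yields a partition. This paper proves the theorem in a few lines, with no
derivatives. By the strict triangle inequality, the boundary between two
cells, less one line, has pairwise disjoint dilates. It therefore has no
volume. The proof applies to every strictly convex norm.
\end{abstract}

\maketitle

\section{Introduction}
Semi-discrete optimal transport moves a probability density on $\R^d$ to
finitely many sites at least cost. In the shift characterization of
R\"uschendorf and Uckelmann~\cite{RU}, each site receives a real number, and
each point goes to a site minimizing the cost less that number. This rule
determines a partition only if ties carry no mass. The main theorem of
Walsh~\cite[Theorem~3.2 and Corollary~3.3]{Walsh} says that ties carry no mass
when the cost is a $p$-norm with $p\in(1,\infty)$, and that the optimal
solution is then unique.

The existing arguments differentiate the cost. Walsh compares first and second
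derivatives in three cases to show that the ties contain no ball. (A further
step is needed there, since a closed set of positive measure need not contain
a ball.) Dieci and Omarov~\cite[Lemmas~2.22 and~2.27]{DO} show that the ties
form a manifold, under a regular value hypothesis that they verify for even
$p$. The shortest established route is the twist argument
of~\cite[\S1.2]{KMT} and~\cite[\S4.1]{MT}, applied away from the line through
two sites. One shows that the two costs are $C^1$ there, computes their
gradients, checks that these differ, applies the implicit function theorem,
and uses the fact that a $C^1$ hypersurface is null. This paper replaces those
steps with one triangle inequality, together with the fact that a ball cannot
hold infinitely many disjoint enlargements of a set of positive volume.

The inequality is not new. Its weak form is the reason that the cells are
star-shaped; see~\cite[Theorem~2]{Huesmann} and~\cite[Theorem~2.12]{DO}.
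Eppstein~\cite{Eppstein} shows, for strictly convex distances in the plane,
that a ray from a nondegenerate site meets the boundary of its cell at most
once. For unweighted Voronoi cells of a strictly convex norm, Graf and
Luschgy~\cite[\S1]{GL} prove that the boundaries are null, also by working
along rays (this last attribution is from memory). What is offered here is the
observation that the strict inequality and the scaling of volume suffice for
Walsh's whole theorem, with all shifts, degenerate or not, treated at once.

\section{Background}
This section fixes notation and recalls two standard facts,
Theorems~\ref{t:shifts} and~\ref{t:unique}. Walsh takes the corresponding
facts from~\cite{CT,DW,RU}. Their proofs are included only to keep the paper
self-contained.

\subsection{The semi-discrete transport problem}\label{s:problem}
Write $\vol$ for Lebesgue measure on $\R^d$. The data are:
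\begin{enumerate}
\item a probability measure $\mu$ that has a density with respect to $\vol$
and is supported in a compact set $A\subset\R^d$;
\item a set $Y=\{\vc{y}_1,\dots,\vc{y}_n\}\subset\R^d$ of $n\ge2$ distinct
sites, and a probability measure $\nu$ giving mass $\nu_i>0$ to $\vc{y}_i$;
\item the ground cost $c(\vc{x},\vc{y}):=\norm{\vc{x}-\vc{y}}$, where
$\norm{\cdot}$ is a norm.
\end{enumerate}
In~\cite{Walsh} the set $A$ is also convex, and the density is bounded and
a.e.\ continuous. These conditions will not be needed.

A \emph{transport plan} is a probability measure $\pi$ on $A\times Y$ with
marginals $\mu$ and $\nu$. It is \emph{optimal} if it minimizes
$P(\pi):=\int c\,d\pi$. For a Borel map $T:A\to Y$, let $\pi_T$ be the image
of $\mu$ under $\vc{x}\mapsto(\vc{x},T(\vc{x}))$. If $\pi_T$ is an optimal
plan, $T$ is an \emph{optimal map}.

\subsection{Shifts and the partition they define}
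\begin{definition}[Cells and boundary set]
Given \emph{shifts} $\vc{a}=(a_1,\dots,a_n)\in\R^n$, let
\begin{equation}\label{e:F}
F(\vc{x}):=\max_{1\le i\le n}\{a_i-c(\vc{x},\vc{y}_i)\},
\qquad
A_i:=\{\vc{x}\in A\mid F(\vc{x})=a_i-c(\vc{x},\vc{y}_i)\}.
\end{equation}
The \emph{cells} $A_i$ are closed and cover $A$. The \emph{boundary set} is
$B:=\bigcup_{i\ne j}(A_i\cap A_j)$.
\end{definition}

\begin{definition}[Monge under the shift characterization
{\cite[\S2.3]{Walsh}}]\label{d:monge}
The function $F$ \emph{$\mu$-partitions} $A$ if $\mu(B)=0$ and
$\mu(A_i)=\nu_i$ for all $i$. The problem is \emph{Monge under the shift
characterization} if there are shifts for which $F$ $\mu$-partitions $A$, and
an optimal map that, for each $i$, equals $\vc{y}_i$ on $A_i\setminus B$ and
on the interior $\mathring{A}_i$.
\end{definition}

For $i\neq j$, put $g_{ij}(\vc{x}):=c(\vc{x},\vc{y}_i)-c(\vc{x},\vc{y}_j)$.
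The condition to be verified is that of Cuesta-Albertos and
Tuero-D\'iaz~\cite{CT}:
\begin{equation}\label{e:null}
\mu\bigl(\{\vc{x}\in A\mid g_{ij}(\vc{x})=k\}\bigr)=0
\qquad\text{for all } i\ne j \text{ and all } k\in\R.
\end{equation}
Since $g_{ij}=a_i-a_j$ on $A_i\cap A_j$, it gives $\mu(B)=0$ for every choice
of shifts. The correct masses are then obtained by raising the shifts as far
as possible, in the manner of Oliker and Prussner~\cite{OP}.

\begin{theorem}\label{t:shifts}
If \eqref{e:null} holds, there are shifts for which $F$ $\mu$-partitions $A$.
\end{theorem}
\begin{proof}
Let $m_i(\vc{a}):=\mu(A_i)$. Because $\mu(B)=0$, these numbers sum to $1$. At a
point of $A\setminus B$, the maximizing index in \eqref{e:F} is unique and is
unchanged by small changes of $\vc{a}$. Hence each $m_i$ is continuous, by
dominated convergence.

Fix $R>\max_{i\ne j}\max_A\abs{g_{ij}}$, so that $A_i$ is empty whenever
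$a_j-a_i\ge R$ for some $j$. The compact set
\[
K:=\{\vc{a}\in[-R,R]^n\mid a_n=0,\ m_i(\vc{a})\le\nu_i\text{ for all }i<n\}
\]
then contains $(-R,\dots,-R,0)$. Choose $\vc{a}\in K$ maximizing $\sum_ia_i$.
Since $m_n(\vc{a})\ge\nu_n>0$, every $a_i$ is less than $R$. Suppose
$m_i(\vc{a})<\nu_i$ for some $i<n$. A small increase of $a_i$ preserves this
inequality and enlarges no other cell, contrary to maximality. Thus
$m_i(\vc{a})=\nu_i$ for all $i<n$, and so also for $i=n$.
\end{proof}

\subsection{Uniqueness of the optimal plan}
The next argument is the usual complementary slackness computation;
compare~\cite[Theorem~2]{GKPR}.

\begin{theorem}\label{t:unique}
Suppose $F$ $\mu$-partitions $A$, and let $T:A\to Y$ be a Borel map equal to
$\vc{y}_i$ on $A_i\setminus B$ for each $i$. Then $\pi_T$ is the unique
optimal plan.
\end{theorem}
\begin{proof}
Since $\mu(B)=0$ and $\mu(A_i)=\nu_i$, the measure $\pi_T$ is a plan. The
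function $h(\vc{x},\vc{y}_i):=c(\vc{x},\vc{y}_i)+F(\vc{x})-a_i$ on $A\times Y$
is nonnegative, and vanishes exactly when $\vc{x}\in A_i$. Every plan $\pi$
satisfies
\[
\int h\,d\pi=P(\pi)+\int_A F\,d\mu-\sum_{i=1}^n a_i\nu_i,
\]
and the left side is zero for $\pi_T$. Hence $\pi_T$ is optimal, and any
optimal $\pi$ has $h=0$ $\pi$-a.e. As $\pi(B\times Y)=0$, this forces
$\vc{y}=T(\vc{x})$ for $\pi$-a.e.\ $(\vc{x},\vc{y})$, that is, $\pi=\pi_T$.
\end{proof}

\section{Mathematical support}
Section~\ref{s:fail} marks the limits of the theorem with one example.
Section~\ref{s:main} gives the proof.

\subsection{Failure to partition when
\texorpdfstring{$p=1$, $p=\infty$, or $d=1$}{p=1, p=infinity, or d=1}}
\label{s:fail}
Let $\mu$ be uniform on $A=[2,3]\times[0,1]^{d-1}$, and let $\nu$ give mass
$\frac12$ to each of $\vc{y}_1=\vc{0}$ and $\vc{y}_2=(1,0,\dots,0)$. For the
$1$-norm and for the $\infty$-norm, $g_{12}=1$ throughout $A$. Each cell is
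therefore empty or all of $A$, so no shifts give a $\mu$-partition. Moreover,
every plan has the same cost, $\frac12+\int_A c(\vc{x},\vc{y}_2)\,d\mu$.
Other examples appear in~\cite[\S3.1]{Walsh}.

When $d=1$ all $p$-norms coincide, and the example applies to each of them.
The hypothesis $d\ge2$, which is used in the proofs of~\cite{Walsh} though
omitted from the statements, is thus necessary.

\subsection{Partitioning with strictly convex norms}\label{s:main}
A norm is \emph{strictly convex} if
\begin{equation}\label{e:strict}
\norm{\vc{u}+\vc{v}}<\norm{\vc{u}}+\norm{\vc{v}}
\qquad\text{for all linearly independent }\vc{u},\vc{v}.
\end{equation}
For a $p$-norm with $p\in(1,\infty)$, this is the strict case of Minkowski's
inequality. (The vector $(\vc{u}+\vc{v})/(\norm{\vc{u}}+\norm{\vc{v}})$ lies
strictly between two distinct unit vectors, and
$\vc{x}\mapsto\sum_l\abs{x_l}^p$ is a strictly convex function.) No other
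property of the $p$-norms is used.

The argument has two steps:
\begin{enumerate}
\item Off one line, a level set of $g_{ij}$ has disjoint dilates, so its
volume is zero. [Theorem~\ref{t:level}]
\item The boundary set lies in finitely many such level sets.
[Theorem~\ref{t:main}]
\end{enumerate}

\begin{theorem}\label{t:level}
Let $d\ge2$ and let the norm be strictly convex. For all $i\ne j$ and
$k\in\R$, the set $\{\vc{x}\in A\mid g_{ij}(\vc{x})=k\}$ has volume zero.
\end{theorem}
\begin{proof}
Translate so that $\vc{y}_i=\vc{0}$; then
$g_{ij}(\vc{x})=\norm{\vc{x}}-\norm{\vc{x}-\vc{y}_j}$. The line
$L:=\R\vc{y}_j$ has volume zero because $d\ge2$, so it suffices to consider
the bounded Borel set $E:=\{\vc{x}\in A\setminus L\mid g_{ij}(\vc{x})=k\}$.

For $\vc{x}\notin L$ and $t>1$, the vectors $\vc{x}-\vc{y}_j$ and
$(t-1)\vc{x}$ are linearly independent. By \eqref{e:strict},
\[
\norm{t\vc{x}-\vc{y}_j}<\norm{\vc{x}-\vc{y}_j}+(t-1)\norm{\vc{x}},
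\qquad\text{that is,}\qquad
g_{ij}(t\vc{x})>g_{ij}(\vc{x}).
\]
So no ray from the origin contains two points of $E$, and the dilates $tE$,
$1\le t\le2$, are pairwise disjoint. These infinitely many sets lie in one
ball, and each has volume $t^d\vol(E)\ge\vol(E)$. Therefore $\vol(E)=0$.
\end{proof}

\begin{theorem}\label{t:main}
Let $d\ge2$, and let $c$ be given by a $p$-norm with $p\in(1,\infty)$, or by
any other strictly convex norm. Then \eqref{e:null} holds, $\mu(B)=0$ for all
shifts, and the problem of Section~\ref{s:problem} is Monge under the shift
characterization.
\end{theorem}
\begin{proof}
Theorem~\ref{t:level} with $k=a_i-a_j$ gives $\vol(B)=0$. Since $\mu$ has a
density, $\mu(B)=0$, and \eqref{e:null} follows in the same way.

To exhibit the map in Definition~\ref{d:monge}, take the shifts of
Theorem~\ref{t:shifts}. The cells have disjoint interiors because $\vol(B)=0$,
so the sets $\mathring{A}_i\cup(A_i\setminus B)$ are disjoint. Let
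$T=\vc{y}_i$ on the $i$-th of these, and $T=\vc{y}_1$ on the rest of $A$. By
Theorem~\ref{t:unique}, $T$ is optimal.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{t:main}, there is exactly one optimal
plan. It is induced by a map, and the optimal map is unique $\mu$-a.e.
\end{corollary}
\begin{proof}
With $T$ as above, $\pi_T$ is the only optimal plan by
Theorem~\ref{t:unique}. If $S$ is an optimal map, then $\pi_S=\pi_T$ is
concentrated on the graph of $T$, so $S=T$ $\mu$-a.e.
\end{proof}

\section{Conclusions}
Partitioning and uniqueness for $p$-norm costs, $1<p<\infty$, come from a
single fact: apart from one line, the boundary between two cells is disjoint
from its dilates about either site. Because the cost is never differentiated,
the same proof covers the positive combinations of $p$-norms studied
in~\cite{DO}, with no regular value hypothesis, and nonsmooth norms such as
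$\norm{\cdot}_1+\norm{\cdot}_2$. Among $p$-norms the remaining cases are
$p=1$, $p=\infty$, and $d=1$, and in each of them both conclusions can fail.

\end{document}
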